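\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\top}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{frontmatter}

\title{Stability bounds for noisy Hankel models: A short proof by monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Hankel matrix $H$ of measurements and its time shift $H'$ define a linear model with transition matrix $H^+H'$.
Lawrence, Loewen, Wang, Forbes and Gopaluni showed that, for Gaussian data, its spectral radius is at most $1+o(1)$ with probability tending to one.
Their proof uses the Hanson--Wright inequality and Gershgorin's theorem to bound the smallest singular value of $H$.
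We obtain the result from an inequality that holds for every sequence of vectors.
Its proof takes a few lines: the inverse Gram matrices decrease to a limit, and a trace identity controls that limit.
No concentration inequality, law of large numbers, or singular value growth is needed.
The same argument covers noisy input-output models, and it removes the hypotheses of normality, independence, and excitation.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A model fitted to a stable plant can be unstable.
This matters when the model runs inside a controller, as in the reinforcement learning framework of Lawrence et al.~\cite{lawrence2024stabilizing}.
There the model is a Hankel matrix $H$ of recorded data, and its rollouts are governed by $H^+H'$, where $H'$ is the same record advanced by one step.
The main stability theorem of~\cite{lawrence2024stabilizing} treats independent standard normal entries: for a fixed number of rows and $N$ columns, there are numbers $\eps_N\to0$ such that
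\begin{equation}
\lim_{N\to\infty}\Pr\left\{\rho(H^+H')<1+\eps_N\right\}=1.
\label{eq:goal}
\end{equation}
A corollary extends this to a stable plant with a bounded, sufficiently exciting input and Gaussian output noise.

\subsection{Contributions}

We give one short proof of both the theorem and its corollary.
As in~\cite{lawrence2024stabilizing}, the quantity to control is $h\T(HH\T)^{-1}h$, where $h$ is the last column of $H'$.
Most of the original argument goes into showing that $(HH\T)^{-1}$ tends to zero.
Our observation is that \emph{the value of the limit is irrelevant}.
Some limit exists by monotonicity, and its quadratic form is automatically summable over the data.
The only probabilistic hypothesis left is that the columns are bounded in probability.

Two appendices are not needed for this proof.
The first gives an explicit rate for Gaussian data.
The second gives a short proof of the remaining theorem established in~\cite{lawrence2024stabilizing}, on the noise-free realization of the Youla--Ku\v{c}era controller.

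\subsection{Related work}

The proof in~\cite{lawrence2024stabilizing} applies the Hanson--Wright inequality~\cite{rudelson2013} separately to the diagonal and off-diagonal entries of $HH\T$, then combines the estimates by Gershgorin's theorem and a union bound.
A later paper by the same authors~\cite{lawrence2024deep} revisits the singular value estimate, again with Hanson--Wright and with a Gershgorin theorem for generalized eigenvalues.
We retain one step from~\cite{lawrence2024stabilizing}, the inequality~\eqref{eq:shift} below, and derive it directly.

For pure noise there is also a route through the consistency of least-squares autoregression, which goes back to Mann and Wald~\cite{mann1943}.
A law of large numbers for lagged products gives $HH\T/N\to I$ and $H'H\T/N\to S$, with $S$ a nilpotent shift; hence $\rho(H^+H')=\rho(H'H^+)\to0$.
This conclusion is sharper in that special case.
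However, the argument needs sample covariances with a nonsingular limit, which the hypotheses of the input-output result do not supply.
In the infinite-data limit of a measure-preserving system, confinement of the spectrum to the unit disk appears in Korda et al.~\cite{korda2020} and Koltai and Kunde~\cite{koltai2023}.

Our tools come from least squares.
The trace identity in~\eqref{eq:trace} says that leverages sum to the rank~\cite{hoaglin1978}.
Quadratic forms in the inverse Gram matrix are central in Lai and Wei~\cite{lai1982}, and Guo and Chen~\cite{guo1991} use the monotonicity of this matrix to bound them without excitation.
For bounded vectors, elliptical potential count lemmas limit how often a regularized form of this kind can be large; see Gales et al.~\cite{gales2022}.
We claim no novelty for these ingredients.
Our contribution is to use them in place of the random matrix analysis behind~\eqref{eq:goal}.

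\subsection{Notation}

We use $\norm{\cdot}$ for the Euclidean norm and its operator norm.
The spectral radius is $\rho(M)$, so $\rho(M)\le\norm{M}$.
The Moore--Penrose inverse is $M^+$; it equals $M\T(MM\T)^{-1}$ when the rows of $M$ are independent, and $M^+M$ is always an orthogonal projection.
Inequalities between symmetric matrices refer to the semidefinite order.
Inversion reverses this order on positive definite matrices.
A decreasing sequence of positive semidefinite matrices converges, since its quadratic form converges at each vector.

\section{Background}

For vectors $h_0,h_1,\ldots\in\R^d$ and $N\ge1$, set
\[
H_N=\begin{bmatrix}h_0&\cdots&h_{N-1}\end{bmatrix},\qquad
H'_N=\begin{bmatrix}h_1&\cdots&h_N\end{bmatrix},\qquad
G_N=H_NH_N\T.
\]
Fix a depth $L\ge1$. Two choices of columns occur in~\cite{lawrence2024stabilizing}.

\emph{(Pure noise)}\quad
For independent standard normal variables $\omega_0,\omega_1,\ldots$, take
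\begin{equation}
h_t=(\omega_t,\ldots,\omega_{t+L-1})\T.
\label{eq:noise}
\end{equation}
Then $H_N$ and $H'_N$ are the Hankel matrices called $H_{L,N}$ and $H'_{L,N}$ there.

\emph{(Noisy input-output data)}\quad
Consider the single-input, single-output plant
\begin{equation}
x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t,\qquad x_t\in\R^n.
\label{eq:plant}
\end{equation}
Its output is measured with identically distributed Gaussian errors $\omega_t$, and
\begin{equation}
h_t=(u_t,\ldots,u_{t+L-1},\;y_t+\omega_t,\ldots,y_{t+L-1}+\omega_{t+L-1})\T.
\label{eq:io}
\end{equation}
Then $H_N$ is the stacked input-output Hankel matrix, indexed here by its number of columns.

\section{On the spectral radius of noisy Hankel models}

We first bound $H_N^+H'_N$ for an arbitrary data record. Randomness enters afterward, and the Hankel structure only at the end.

\subsection{A bound for arbitrary data}

\begin{proposition}
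\label{prop:det}
For every sequence $h_0,h_1,\ldots\in\R^d$, there are nonnegative numbers $\delta_N\to0$ such that
\[
\norm{H_N^+H'_N}^2\le1+\delta_N\left(1+\norm{h_N}^2\right).
\]
\end{proposition}

\begin{proof}
The zero sequence is trivial.
Otherwise, writing the $h_t$ in an orthonormal basis of their span leaves $H_N^+H'_N$ unchanged, so we may assume they span $\R^d$.
It suffices to consider $N$ large enough that $G_N=\sum_{t<N}h_th_t\T$ is invertible.

We have $H'_N(H'_N)\T\le H_NH_N\T+h_Nh_N\T$.
Multiply by $H_N^+$ on the left and by its transpose on the right.
Since $\norm{H_N^+H_N}\le1$, taking norms gives
\begin{equation}
\norm{H_N^+H'_N}^2\le1+\norm{H_N^+h_N}^2=1+h_N\T G_N^{-1}h_N.
\label{eq:shift}
\end{equation}
The matrices $G_N^{-1}$ decrease to a limit $\Gamma\ge0$, and
\begin{equation}
\sum_{t<N}h_t\T\Gamma h_t\le\sum_{t<N}h_t\T G_N^{-1}h_t=\tr\left(G_N^{-1}G_N\right)=d.
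\label{eq:trace}
\end{equation}
The terms of a convergent series tend to zero, so
\[
\delta_N:=h_N\T\Gamma h_N+\norm{G_N^{-1}-\Gamma}\to0.
\]
Substituting $G_N^{-1}=\Gamma+(G_N^{-1}-\Gamma)$ in~\eqref{eq:shift} proves the claim.
\end{proof}

\subsection{Random data}

A random sequence $h_0,h_1,\ldots$ is \emph{bounded in probability} if $\sup_t\Pr\{\norm{h_t}>R\}\to0$ as $R\to\infty$.
This places no restriction on the dependence between its terms.

\begin{theorem}
\label{thm:main}
Let $h_0,h_1,\ldots$ be a random sequence in $\R^d$ that is bounded in probability.
Then there are deterministic numbers $\eps_N\to0$ such that
\[
\lim_{N\to\infty}\Pr\left\{\rho(H_N^+H'_N)\le\norm{H_N^+H'_N}<1+\eps_N\right\}=1.
\]
\end{theorem}

\begin{proof}
For each realization, take the least $\delta_N$ allowed in Proposition~\ref{prop:det}.
These random variables tend to zero pointwise, hence in probability.
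For any $\eps,R>0$,
\[
\Pr\left\{\norm{H_N^+H'_N}\ge1+\eps\right\}
\le\Pr\left\{\delta_N\ge\frac{\eps}{1+R^2}\right\}+\sup_t\Pr\left\{\norm{h_t}>R\right\}.
\]
Letting $N\to\infty$ and then $R\to\infty$ shows that the left side tends to zero.
Choose $N_1<N_2<\cdots$ so that, for $\eps=1/k$, it is at most $1/k$ whenever $N\ge N_k$.
Set $\eps_N=1/k$ for $N_k\le N<N_{k+1}$.
\end{proof}

\subsection{Hankel models with Gaussian noise}

Parts (a) and (b) below give, respectively, the stability theorem of~\cite{lawrence2024stabilizing} and its corollary.

\begin{corollary}
\label{cor:hankel}
For every fixed $L\ge1$, conclusion~\eqref{eq:goal} holds
\begin{enumerate}
\item[\textup{(a)}] for the pure noise columns~\eqref{eq:noise};
\item[\textup{(b)}] for the input-output columns~\eqref{eq:io}, whenever $\rho(A)<1$ and $u$ is bounded.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a), all the $h_t$ have the same law.
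In (b), $y$ is bounded because $\sum_k\norm{A^k}<\infty$, so each coordinate of $h_t$ is a bounded signal plus, possibly, an error with a fixed law.
Both sequences are therefore bounded in probability, and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{remark}
The version of (b) in~\cite{lawrence2024stabilizing} also assumes controllability, observability, $L\ge n$, and divergence of the smallest singular value of the input Hankel matrix.
None of these is needed.
The errors may also be correlated with each other and with the input.
\end{remark}

\section{Discussion and conclusions}

\subsection{Scope of the bound}

For nonzero scalar data, $\rho(H_N^+H'_N)=\left|\sum_{t<N}h_th_{t+1}\right|/\sum_{t<N}h_t^2$.
This equals $2$ when $h_t=2^t$, so Theorem~\ref{thm:main} requires some restriction on growth.
It exceeds $1$ for every $N$ when the data are positive, bounded, and strictly increasing, so $\eps_N$ cannot be omitted from that theorem.

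The constant $1$ in Corollary~\ref{cor:hankel}(b) cannot be lowered either, even under the original hypotheses.
Take $L=n=1$, $u_t\equiv1$, and independent standard normal errors.
For $N\ge2$, the matrix $H_N$ almost surely has independent rows, and it shares its first row with $H'_N$.
That row is then a left eigenvector of $H_N^+H'_N$ with eigenvalue $1$.

\subsection{Conclusion}

The asymptotic stability bound for noisy Hankel models follows from monotonicity and a trace identity.
It holds for all data that are bounded in probability, including multivariable, nonlinear, and closed-loop records.
For the same reason, it does not certify that the plant is stable or that model rollouts decay.
A strict stability margin requires further information about the signals.

\appendix

\section{An explicit rate for random Hankel matrices}

Statement~\eqref{eq:goal} specifies no rate, although the estimates in~\cite{lawrence2024stabilizing} are quantitative.
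A rate also follows from the trace identity, by a standard symmetry argument for leverages (see, for example,~\cite{mourtada2022}).

\begin{proposition}
For the columns~\eqref{eq:noise}, every $N\ge L^2$, and every $\eps>0$,
\[
\Pr\left\{\norm{H_N^+H'_N}^2\ge1+\eps\right\}\le\left(1+\frac1\eps\right)\frac{L^2}{N}.
\]
In particular, \eqref{eq:goal} holds for these columns whenever $N\eps_N\to\infty$.
\end{proposition}

\begin{proof}
The $m=\lfloor N/L\rfloor+1$ columns $h_N,h_{N-L},h_{N-2L},\ldots$ are independent standard normal vectors.
Let $F$ be the sum of their outer products, omitting that of $h_N$.
Then $F\le G_N$, and $F$ is almost surely invertible since $m-1\ge L$.
With $Y=h_N\T F^{-1}h_N$, inequality~\eqref{eq:shift} gives $\norm{H_N^+H'_N}^2\le1+Y$.

Over these $m$ columns, the variables $h_t\T(F+h_Nh_N\T)^{-1}h_t$ have a common law and sum to $L$.
The one with $t=N$ equals $Y/(1+Y)$, because $(F+h_Nh_N\T)F^{-1}h_N=(1+Y)h_N$.
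Hence $Y/(1+Y)$ has mean $L/m\le L^2/N$.
Apply Markov's inequality at the level $\eps/(1+\eps)$.
\end{proof}

\section{The noise-free Youla--Ku\v{c}era realization}

Let $P$ be the plant~\eqref{eq:plant}, with $(A,B)$ controllable and $L\ge n$.
Take a noise-free record $\{u_t,y_t\}_{t=0}^N$ whose input is persistently exciting of order $L+n+1$.
This means that the vectors $(u_t,\ldots,u_{t+L+n})$, $0\le t\le N-L-n$, span $\R^{L+n+1}$.
Form $H=[h_0\ \cdots\ h_{N-L}]$ from~\eqref{eq:io} with $\omega=0$.

The controller of~\cite{lawrence2024stabilizing} stores its previous $L$ inputs $\bar u$ and predictions $\bar y$ in a vector $\bar h$.
At time $t$ it solves $H\alpha=\bar h$ and predicts $\bar y_t=\sum_{i=0}^{N-L}\alpha_iy_{i+L}$.
It then obtains $\bar u_t$ by feeding $e_t+\bar y_t$ to a proper linear time-invariant system $Q$, where $e_t$ is the tracking error.
As in~\cite{lawrence2024stabilizing}, initial conditions are zero.

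\begin{theorem}[Lawrence et al.~\cite{lawrence2024stabilizing}]
The equation for $\alpha$ is solvable at every step, and any choice of solutions produces the Youla--Ku\v{c}era control signal $\bar u=(1-QP)^{-1}Qe$.
\end{theorem}

Solvability is an instance of Willems' lemma~\cite{willems2005}.
We prove it along the way using a flat output, a device employed in continuous time by Schmitz et al.~\cite{schmitz2024}.

\begin{proof}
Write $\sigma$ for the forward shift.
In controller canonical form, the trajectories of $P$ are the pairs $u=a(\sigma)\xi$, $y=b(\sigma)\xi$, where $\xi$ is a free scalar signal, $a$ is monic of degree $n$, and $\deg b<n$.
Thus the length-$L$ trajectories are the images of the windows $(\xi_t,\ldots,\xi_{t+L+n-1})$ under one linear map.

The recorded windows, $0\le t\le N-L$, span $\R^{L+n}$.
Otherwise some nonzero polynomial $p$ of degree less than $L+n$ has $(p(\sigma)\xi)_t=0$ for these $t$.
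Applying $a(\sigma)$ gives $(p(\sigma)u)_t=0$ for $0\le t\le N-L-n$, contrary to excitation.
So the columns of $H$ span all length-$L$ trajectories.

Since $a(\sigma)y=b(\sigma)u$ and $L\ge n$, a single vector $c$ satisfies $y_{t+L}=c\T h_t$ along every trajectory.
If $\bar h$ is a trajectory, then $\alpha$ exists and $\bar y_t=c\T H\alpha=c\T\bar h$ is its true next output.
The updated $\bar h$ is therefore again a trajectory.
By induction $\bar y=P\bar u$, whence $\bar u=Q(e+P\bar u)$.
Strict properness of $P$ makes $1-QP$ causally invertible, and the formula follows.
\end{proof}

\end{document}
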